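\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On Cloning and the Stability of Large Teams}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A roommate market can be made stable by duplicating its agents or, when each
agent has many substitutes, by removing a few of them. We determine how these
two remedies depend on team size. Teams have at most $k$ members, of distinct
types, and utility need not be transferable. Replacing each individual by
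between one and $O(\log k)$ clones always restores exact stability, and some
markets need this many on average. If each type has at least $r$ members, the
worst-case share of the population that must be removed vanishes if and only
if $r/\log k\to\infty$. For $r\le k^{1/100}$ this share is of exact order
$\min\{1,\sqrt{(\log k)/r}\}$. The lower bounds use non-transferable utility,
and they hold whatever payoffs prevail after the intervention.
\end{abstract}

\section{Introduction}

Human capital is mostly put to work in groups. A surgical unit, a law firm or
an orchestra draws many people from one pool, and survives only if no other
group can offer all of its own members something better. As soon as the market
does not split into two sides, there may be no arrangement that passes this
test.

Chiappori, Galichon and Salani\'e (2019, hereafter CGS) showed that substitutes
take care of this problem for teams of two with transferable utility (TU). If
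everybody is cloned once, a stable matching exists. If every type of worker is
numerous, it is enough to remove a negligible share of the population. CGS
conjectured that cloning also applies to larger teams, and asked whether it is
useful with non-transferable utility (NTU). Behind both questions lies a
quantitative one: \emph{how many substitutes does stability require?} To be
informative about labor markets, the answer should not depend on the number of
types, which is very large once skills are described in any detail.

This paper answers the question for teams of at most $k$ members of distinct
types, with arbitrary restrictions on transfers. The answer is of order
$\log k$, for both remedies.

Our first result concerns cloning. Giving everybody the same number of clones
fails already for $k=3$, whichever number is chosen. But if the number may
differ across types, then $O(\log k)$ clones per person always suffice. In some
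markets the total population must indeed grow by a factor of order $\log k$.

Our second result concerns removal. Suppose that each type has at least $r$
members. Removing a vanishing share of the population restores stability in
every market if and only if $r$ is large relative to $\log k$. We also find the
exact order of that share when $r\le k^{1/100}$. The conclusion of CGS thus
survives in teams that are far larger than the number of substitutes, and it
breaks down when they are exponentially larger.

The upper bounds combine existing tools. The main work is in the lower bounds,
because an intervention changes payoffs as well as numbers. A regulator may
make some types scarce, or eliminate a few types so that awkward teams can no
longer form. We construct an NTU market that resists all such policies.

\paragraph{Existing literature}

For teams of two, Tan's (1991) stable partitions already imply that duplication
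works under NTU; see P\k{e}ski (2017) for large roommate markets. For larger
teams, fractional stable outcomes exist by Scarf's (1967) theorem. Kaneko and
Wooders (1982) deduced that some replica of each market is stable, and
Kovalenkov and Wooders (2003) studied cores that ignore a small remainder of
the population. Their bounds depend on the number of types.

Bounds that do not depend on it come from the literature on near-feasible
matchings initiated by Nguyen and Vohra (2018). In particular Cs\'aji (2025)
restores stability in hypergraph matching by changing each capacity by at most
$k-1$; related recent work includes Cs\'aji and Nguyen (2026) and Glitzner
(2026). Such a change is relatively small when $r\gg k$. Even with the rounding
error of order $\sqrt k$ conjectured by Beck and Fiala (1981), this route would
require $r\gg\sqrt k$.

We round with the Lov\'asz local lemma instead, one binary digit at a time.
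This technique is well known in discrepancy theory and integer programming; see
Lov\'asz, Spencer and Vesztergombi (1986), Leighton et al.\ (2001) and Harvey
(2015). That literature also has lower bounds, but they concern the rounding of
a given fractional solution or the value of a given program. They do not
exclude stable outcomes with different payoffs. Our construction uses Erd\H{o}s's
(1963) tournaments, in which every small set is dominated, and median orders
(Havet and Thomass\'e, 2000). Digraphs of a similar kind were used by Anbalagan
et al.\ (2015) to force large supports in approximate Nash equilibria.

\section{A Simple Example}

Two TU markets illustrate the issues. In both, a team is a set of types that
generates a given surplus. A matching is stable if the surplus of its teams can
be divided so that no team could pay all its members more.

\subsection{Uniform Cloning}

\begin{example}\label{ex:uniform}
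Fix $d\ge2$. There are teams $A_i,A_i',B_i$ for $i=1,\dots,d$, and $3d$ types.
For each $i$, one type belongs to $A_i$ and $B_i$, and one to $A_i'$ and $B_i$.
For each $i<d$, one type belongs to $A_i$, $A_i'$ and $B_{i+1}$. The last type
belongs to $A_d$, $A_d'$ and $A_1$. Each team has two or three members, and its
surplus equals its size.

Let each type have $r$ members, and let $a_i,a_i',b_i$ count the teams formed.
Everybody is matched exactly when $a_i=a_i'=r-b_i$, $a_{i+1}=2a_i$ and
$2a_d+a_1=r$. This system has a unique solution, which is nonnegative and has
$a_1=r/(2^d+1)$. Summing the no-blocking conditions with these weights shows
that stable payoffs average at least one. A stable matching must therefore
match everybody, and it exists only if $2^d+1$ divides $r$.
\end{example}

So no number of clones works for all markets with $k=3$. This reflects the
large denominators of fractional hypergraph matchings (Chung et al., 1988).
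Selective cloning does much better here. Form every team once and pay everybody
one: the result is stable and uses two or three individuals of each type.

\subsection{Selective Cloning and Removal}

\begin{example}\label{ex:subsets}
Fix $j\ge2$. There are $(j+1)^2$ teams, each with surplus one. For each set of
$j+1$ teams there is one type, which belongs to exactly these teams. Teams have
$\binom{j(j+2)}{j}\le(e(j+2))^j$ members.

Suppose that each type has between $1$ and $j$ members. At most $j$ teams can
form, since any $j+1$ teams, repeated or not, share a type. In a stable
matching, the lowest payoffs $u_x$ of the types would sum to at least one on
every team. Adding these inequalities gives $\sum_xu_x\ge j+1$, which exceeds
the total surplus. No stable matching exists.
\end{example}

The number of clones must therefore grow with team size. Yet this market is
very easy to stabilize by removal: eliminating $j+1$ suitable types leaves no
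feasible team at all. A large gap between fractional and integral matchings
does not imply that many people must leave.

\section{The Formal Setting}

\subsection{Teams and Stability}

A \emph{market} has a finite set of types $\X$, with $n_x\ge1$ individuals of
type $x$. Certain sets $S\subset\X$ with $2\le|S|\le k$ are \emph{teams}. One
individual of each type in $S$ can get together and choose a payoff vector in a
nonempty compact set $V(S)\subset\mathbb R_+^S$. Singles get zero, and we write
$V(\{x\})=\{0\}$. The market is TU if $V(S)=\{v\ge0:\sum_xv_x=\Phi_S\}$ for all
teams $S$.

Individuals of the same type are thus substitutes and not partners. CGS let
clones form a pair, but some restriction is needed for large $k$: with a single
type that works in teams of $k$, nothing useful can be said unless $n_x\gg k$.

An \emph{outcome} for a population $n'\in\mathbb N^{\X}$ partitions its
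individuals into teams and singles, and gives each team a feasible payoff
vector. It is \emph{blocked} if some individuals can form a team $S$ and choose
$v\in V(S)$ that pays each of them strictly more. The population $n'$ is
\emph{stable} if it has an outcome that is not blocked.

\subsection{Cloning}

Let $\chi(k)$ be the least integer such that every market with teams of size at
most $k$ has a stable population $n'$ with $n_x\le n'_x\le\chi(k)\,n_x$ for all
$x$. Throughout, $k\ge2$, and $c,C$ denote positive absolute constants.

\begin{theorem}[Cloning]\label{thm:clone}
We have $c\ln k\le\chi(k)\le C\ln k$. The lower bound holds for the total
population: there is a market with teams of size at most $k$, finite sets
$V(S)$ and one individual per type, in which every stable $n'\ge n$ has
$\sum_xn'_x\ge c\,|\X|\ln k$.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

\section{Matching in Large Numbers}

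We now take the substitutes as given and let the regulator remove individuals.
Let $\rho(k,r)$ be the supremum, over markets with teams of size at most $k$
and $n_x\ge r$ for all $x$, of
\[
\min\Big\{\frac{\sum_x(n_x-n'_x)}{\sum_xn_x}:\ n'\le n,\ n'\text{ stable}\Big\}.
\]
Whole types may be removed, and those who stay may remain single.

\begin{theorem}[Removal]\label{thm:remove}
(i) If teams have size at most $k$ and $n_x\ge r$ for all $x$, there is a
stable population $n'$ with
\[
\Big(1-120\sqrt{\ln(kr)/r}\Big)n_x\le n'_x\le n_x\qquad\text{for all }x.
\]
(ii) If $1\le r\le k^{1/100}$, then
\[
c\min\Big\{1,\sqrt{(\ln k)/r}\Big\}\le\rho(k,r)\le
C\min\Big\{1,\sqrt{(\ln k)/r}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
Along any sequence of pairs $(k,r)$, we have $\rho(k,r)\to0$ if and only if
$r/\ln k\to\infty$.
\end{corollary}

\begin{proof}
See appendix.
\end{proof}

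Both lower bounds come from one market. Types have many binary attributes, and
the attributes are arranged in a tournament. A team recruits on one attribute.
It may condition its pay and its exclusions on the attributes which that one
beats, and on no others. Any bounded pay schedule depends noticeably on few
attributes, and some attribute beats them all. A blocking team can therefore
tailor its offer to any outcome. Incumbent teams cannot tailor their offers to
each other, since of any two at least one must ignore the other.

The threshold is a property of one-sided policies such as those of CGS. It
disappears if the regulator can add some people and remove others, and cares
only about the total number.

\begin{proposition}\label{prop:mixed}
If $n_x\ge r$ for all $x$, then whatever the size of teams there is a stable
$n'$ with $\sum_x|n'_x-n_x|\le r^{-1/2}\sum_xn_x$.
\end{proposition}

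\begin{proof}
See appendix.
\end{proof}

\section{The Transferable Utility Case}

Our upper bounds apply to TU markets. Example~\ref{ex:subsets} shows that these
can require a number of clones of order $\ln k/\ln\ln k$, so
Theorem~\ref{thm:clone} is nearly tight for them too.

Under TU we can also measure the intervention in money. Let $\mathcal W$ be the
largest total surplus of a matching, and
\[
\mathcal W^*=\min\Big\{\sum_xn_xu_x:\ u\ge0,\ \sum_{x\in S}u_x\ge\Phi_S
\text{ for all teams }S\Big\}.
\]
Then $\mathcal W^*-\mathcal W$ is the least subsidy that deters all blocking.
It is the integrality gap of a column-sparse packing program, and the following
by-product is in line with what is known about those (Bansal et al., 2012).

\begin{proposition}\label{prop:tu}
In a TU market with teams of size at most $k$ and $n_x\ge r$ for all $x$,
$\mathcal W^*-\mathcal W\le120\sqrt{\ln(kr)/r}\;\mathcal W^*$. If
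$r\le k^{1/100}$, some such market has
$\mathcal W^*-\mathcal W\ge c\min\{1,\sqrt{(\ln k)/r}\}\,\mathcal W^*>0$.
\end{proposition}

\begin{proof}
See appendix.
\end{proof}

\section{Conclusion}

When teammates have distinct types, the number of substitutes needed for
stability is of order $\log k$ in the worst case, however many types there are.
Our constants are not optimized, so this is a statement about rates and not a
numerical guide for small teams.

The lower bounds rely on restrictions on pay. We do not know whether the
cloning factor under TU is of order $\ln k$ or $\ln k/\ln\ln k$, or in between.
Nor do we know whether, under TU, the share to be removed tends to zero with
$r$ uniformly in $k$. If it does, flexible wages would be a source of stability
in large teams. The exact order of $\rho(k,r)$ for $r>k^{1/100}$ is also left
open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

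Anbalagan, Y., H. Huang, S. Lovett, S. Norin, A. Vetta and H. Wu (2015). Large
supports are required for well-supported Nash equilibria.
\emph{APPROX/RANDOM}.

Bansal, N., N. Korula, V. Nagarajan and A. Srinivasan (2012). Solving packing
integer programs via randomized rounding with alterations. \emph{Theory of
Computing} 8.

Beck, J. and T. Fiala (1981). ``Integer-making'' theorems. \emph{Discrete
Applied Mathematics} 3.

Chiappori, P.-A., A. Galichon and B. Salani\'e (2019). On human capital and
team stability. \emph{Journal of Human Capital} 13.

Chung, F., Z. F\"uredi, M. Garey and R. Graham (1988). On the fractional
covering number of hypergraphs. \emph{SIAM Journal on Discrete Mathematics} 1.

Cs\'aji, G. (2025). Near-feasible solutions to complex stable matching
problems. Preprint.

Cs\'aji, G. and T. Nguyen (2026). Core-stable kidney exchange via altruistic
donors. arXiv:2602.10725.

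Erd\H{o}s, P. (1963). On a problem in graph theory. \emph{Mathematical Gazette}
47.

Glitzner, F. (2026). Near-feasible stable matchings: incentives and optimality.
arXiv:2602.10851.

Harvey, N. (2015). A note on the discrepancy of matrices with bounded row and
column sums. \emph{Discrete Mathematics} 338.

Havet, F. and S. Thomass\'e (2000). Median orders of tournaments. \emph{Journal
of Graph Theory} 35.

Kaneko, M. and M. Wooders (1982). Cores of partitioning games.
\emph{Mathematical Social Sciences} 3.

Kovalenkov, A. and M. Wooders (2003). Approximate cores of games and economies
with clubs. \emph{Journal of Economic Theory} 110.

Leighton, T., C.-J. Lu, S. Rao and A. Srinivasan (2001). New algorithmic
aspects of the local lemma with applications to routing and partitioning.
\emph{SIAM Journal on Computing} 31.

Lov\'asz, L., J. Spencer and K. Vesztergombi (1986). Discrepancy of set-systems
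and matrices. \emph{European Journal of Combinatorics} 7.

Nguyen, T. and R. Vohra (2018). Near-feasible stable matchings with couples.
\emph{American Economic Review} 108.

P\k{e}ski, M. (2017). Large roommate problem with non-transferable random
utility. \emph{Journal of Economic Theory} 168.

Scarf, H. (1967). The core of an $N$ person game. \emph{Econometrica} 35.

Tan, J. (1991). A necessary and sufficient condition for the existence of a
complete stable matching. \emph{Journal of Algorithms} 12.
\endgroup

\appendix
\section{Appendix: Proofs}

\subsection{The Upper Bounds}

In this subsection $S$ ranges over teams and singletons. The \emph{load} of a
vector $y=(y_S)$ at type $x$ is $\sum_{S\ni x}y_S$. The first lemma is standard
(Scarf, 1967; Kaneko and Wooders, 1982).

\begin{lemma}\label{lem:scarf}
There are $u\in\mathbb R_+^{\X}$ and $y\ge0$ with loads $n_x$ such that
(a) no $S$ has a vector $v\in V(S)$ with $v_x>u_x$ for all $x\in S$, and
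(b) if $y_S>0$, some $v\in V(S)$ has $v_x\ge u_x$ for all $x\in S$.
Consequently the loads of any nonnegative integer vector $\mu$ supported in the
support of $y$ form a stable population.
\end{lemma}

\begin{proof}
Say that a coalition of individuals attains a payoff vector if it has a
fractional partition into teams and singles, each of which can give its members
at least these payoffs. The attainable sets are nonempty, closed, comprehensive
and bounded above. The game is balanced, because fractional partitions compose.
Scarf's theorem states that such a game has a nonempty core. Take a core point,
let $u_x$ be its lowest payoff in type $x$, and aggregate by types a fractional
partition that attains it. This gives (a) and (b). Finally, form $\mu_S$ copies
of each $S$, with payoffs as in (b). Everybody of type $x$ gets at least $u_x$,
so by (a) nobody blocks.
\end{proof}

\begin{lemma}\label{lem:round}
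Let $\lambda$ be a positive integer with
$\gamma:=30\sqrt{\ln(k\lambda)/\lambda}\le1$, and let $y\ge0$ have loads
$\ell_x\ge\lambda$. There is a nonnegative integer vector, supported in the
support of $y$, whose load at each $x$ is within $\gamma\ell_x$ of $\ell_x$.
\end{lemma}

\begin{proof}
Round $y$ down to multiples of $2^{-J}$, with $J$ so large that each load moves
by at most $1\le\ell_x/\lambda$. For $j=J,\dots,1$ we pass from multiples of
$2^{-j}$ to multiples of $2^{1-j}$, assuming inductively that loads are at most
$2\ell_x$.

Call $S$ odd if $2^jy_S$ is odd. Type $x$ lies in at most $2^{j+1}\ell_x$ odd
sets. Split them into at most $3\ell_x/\lambda$ blocks of size at most
$B=2^j\lambda$. Give the odd sets independent uniform signs. By Hoeffding's
inequality, the signs in a block sum to more than $D=\sqrt{2B\ln(2ekB)}$ in
absolute value with probability at most $1/(ekB)$. Each block meets at most
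$kB-1$ others. The local lemma says that events of probability at most
$1/(e(d+1))$, each independent of all but $d$ others, can be avoided together.
So there are signs for which no block sum exceeds $D$ in absolute value.

Move each odd $y_S$ by $2^{-j}$ in the direction of its sign. This preserves
nonnegativity and does not enlarge the support. It moves the load of $x$ by at
most
\[
\frac{3\ell_x}{\lambda}\,2^{-j}D\le
3\sqrt2\,\ell_x\sqrt{(j+4)2^{-j}}\sqrt{\ln(k\lambda)/\lambda}.
\]
Since $\sum_{j\ge1}\sqrt{(j+4)2^{-j}}<6.6$, the cumulative change never exceeds
$\gamma\ell_x$. This also justifies the inductive assumption.
\end{proof}

\begin{proof}[Proof of the upper bounds and of Proposition \ref{prop:mixed}]
Take $(u,y)$ from Lemma~\ref{lem:scarf}. For Theorem~\ref{thm:clone}, choose
$\lambda=O(\ln k)$ with $\gamma\le1/2$ and round $\lambda y$. The new loads lie
between $\lambda n_x/2\ge n_x$ and $3\lambda n_x/2$.

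For Theorem~\ref{thm:remove}(i), let $\gamma'=60\sqrt{\ln(kr)/r}$. If
$\gamma'>1/2$, take $n'=0$. Otherwise round $(1-\gamma')y$ with
$\lambda=\lceil r/4\rceil\le r/2$, for which $\gamma\le\gamma'$. The new loads
lie between $(1-2\gamma')n_x$ and $n_x$. The upper bound in (ii) follows.

Under TU, (a) and (b) say that $\sum_{x\in S}u_x\ge\Phi_S$, with equality when
$y_S>0$. Hence $\mathcal W\ge\sum_xn'_xu_x\ge(1-2\gamma')\mathcal W^*$, which is
the first part of Proposition~\ref{prop:tu}.

For Proposition~\ref{prop:mixed}, let the $\mu_S$ be independent Poisson
variables with means $y_S$. The load $n'_x$ has mean and variance $n_x$, so the
expectation of $|n'_x-n_x|$ is at most $\sqrt{n_x}\le n_x/\sqrt r$.
\end{proof}

\subsection{A Lemma on Tournaments}

In a tournament, of any two vertices exactly one \emph{beats} the other. The
next lemma divides a prize among the vertices present in a random subset. A
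vertex's expected share must not depend on which of the vertices it beats are
present.

\begin{lemma}\label{lem:tour}
Let $Q$ be a tournament on $q$ vertices. Let $(\omega_g)_{g\in Q}$ be
independent Bernoulli variables with mean $p=1-\eps$, where $0<\eps\le1/2$.
There are functions $w_g:\{0,1\}^Q\to[0,1]$ such that $w_g=0$ when
$\omega_g=0$, $\sum_gw_g=1$ when $\omega\ne0$, and
\[
\E\big[w_g\mid\omega_h\text{ for all }h\text{ that }g\text{ beats}\big]
\]
is a constant $\pi_g$. In particular $\sum_g\pi_g=1-\eps^q$.
\end{lemma}

\begin{proof}
Number the vertices so as to maximize the number of pairs in which the earlier
vertex beats the later one. Suppose that $i$ beats $j<i$, and let $b(j,i)$ count
the vertices strictly between them that beat $i$. Moving $i$ just before $j$ is
no improvement, so $b(j,i)\ge(i-j)/2$. Moving $j$ just after $i$ is no
improvement, so at most $(i-j)/2$ of the vertices $j+1,\dots,i$ beat $j$. Thus
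if $i$ is the $l$-th later vertex that beats $j$, then $b(j,i)\ge l$. It
follows that $\sum_i\eps^{b(j,i)}\le1$, where the sum runs over the later
vertices that beat $j$. With the same range of summation, define by backward
induction
\[
\sigma_j=1-p\sum_i\sigma_i\,\eps^{b(j,i)}\in[0,1].
\]

Call $g$ present if $\omega_g=1$, and let $j$ be the first present vertex. Each
later present vertex $i$ that beats $j$ receives $w_i=\sigma_i\eps^{b(j,i)}$.
Vertex $j$ receives the remainder, and all others receive zero.

Fix $i$, and let $b_i$ count the earlier vertices that beat $i$. Condition on
$\omega_i=1$ and on the variables of all vertices that $i$ beats. Suppose first
that no earlier vertex beaten by $i$ is present. Then $i$ receives something
only if it is first, which has probability $\eps^{b_i}$, and its expected
remainder is then $\sigma_i$. Otherwise let $j<i$ be the first present vertex
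that $i$ beats. Then $i$ receives something only if $j$ is first, which has
probability $\eps^{b_i-b(j,i)}$, and it then receives $\sigma_i\eps^{b(j,i)}$.
In both cases its expected share is $\sigma_i\eps^{b_i}$. So
$\pi_i=p\,\sigma_i\eps^{b_i}$.
\end{proof}

\subsection{The Market}

Let $k$ be large, and let $R=2^L$ be the largest power of two with
$R^{90}\le k$. Then $R\ge k^{1/100}$. All estimates below hold once $R$ exceeds
an absolute constant. Put
\[
\eps=2^{-10},\quad p=1-\eps,\quad\beta=\tfrac14,\quad\eta=R^{-14},\quad
t=8R^{29},\quad m=R^{90}.
\]
Note that $\eps^L=R^{-10}$.

\paragraph{Attributes.}
Let $G$ be a tournament on $8^t$ \emph{attributes} in which, for every set of
at most $t$ attributes, some other attribute beats all of them. A random
tournament has this property with positive probability, since
$\binom{8^t}{t}(1-2^{-t})^{8^t-t}<1$ (Erd\H{o}s, 1963). The symbol $\E$ refers
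to independent Bernoulli variables $(\omega_g)_{g\in G}$ with mean $p$.

A function of $\omega$ is \emph{simple} if it depends only on the values of at
most $L+1$ attributes and on the sum of $\omega$ over one set of at most $2R$
attributes. It \emph{involves} the attributes in these two sets, of which there
are at most $3R$. A \emph{test} is the indicator of an event that specifies
these values and this sum. A simple function $H$ is a linear combination of at
most $6R^2$ tests involving the same attributes, with coefficients bounded by
$\|H\|=\max|H|$. There are at most $|G|^{4R}$ tests.

\paragraph{Types.}
There are $m$ types, each with a vector $\omega(x)\in\{0,1\}^G$. Write $\av f$
for the average of $f$ over types. We choose the vectors so that
\begin{equation}\label{eq:sample}
|\av f-\E f|\le\eta^2/2
\end{equation}
whenever $f$ is a test, or a product $(\omega_g-p)h\,(\omega_{g'}-p)h'$ with
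$h,h'$ tests. We also require that no type has $\omega_g(x)=1$ for more than a
fraction $p+1/R$ of the attributes. Independent draws satisfy both requirements
with positive probability. Indeed there are $\exp(O(R^{30}))$ functions $f$,
and by Hoeffding's inequality each fails (\ref{eq:sample}) with probability at
most $2\exp(-R^{34}/8)$. The second requirement fails with probability at most
$m\exp(-2|G|/R^2)$.

\paragraph{Contracts.}
A function $a:\X\to[0,1]$ is \emph{blind} to $g$ if
$|\av{a(\omega_g-p)h}|\le\eta$ for every test $h$ that does not involve $g$.
For simple $H$, expansion into tests gives
\begin{equation}\label{eq:simple}
|\av H-\E H|\le R^{-11}\|H\|,\qquad|\av{a(\omega_g-p)H}|\le R^{-11}\|H\|,
\end{equation}
where the second bound requires that $a$ is blind to $g$ and $H$ does not
involve $g$.

A \emph{contract} is a pair $(g,a)$ with $g\in G$ and
$a:\X\to\{\eta,2\eta,\dots,1\}$, such that $\av a\le\beta$ and $a$ is blind to
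$g$ and to every attribute that beats $g$. Its team is
\[
S=\{x:\ \omega_g(x)=1,\ a(x)<1\},
\]
and it pays $a(x)$ to its member of type $x$. The finite set $V(S)$ consists of
the payoff vectors of the contracts with team $S$. Every contract satisfies
\begin{equation}\label{eq:budget}
\av{a\omega_g}\le p\beta+\eta,\qquad
|S|/m\ge\av{\omega_g(1-a)}\ge p(1-\beta)-2\eta\ge\tfrac12 .
\end{equation}
Teams have at most $m\le k$ members.

\begin{lemma}\label{lem:blind}
Every $a:\X\to[0,1]$ is blind to all but fewer than $t$ attributes.
\end{lemma}

\begin{proof}
Otherwise there are distinct $g_1,\dots,g_t$ and functions
$\phi_i=\pm(\omega_{g_i}-p)h_i$ with $\av{a\phi_i}>\eta$, where the test $h_i$
does not involve $g_i$. We have $\E\phi_i\phi_j=0$ unless $j=i$ or $h_i$
involves $g_j$. By Cauchy--Schwarz and (\ref{eq:sample}),
\[
t^2\eta^2<\sum_{i,j}\av{\phi_i\phi_j}\le t(3R+1)+t^2\eta^2/2 .
\]
Hence $t<(6R+2)R^{28}\le t$, a contradiction.
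\end{proof}

\subsection{The Lower Bound in Theorem \ref{thm:clone}}

Fix any population $n'$ and an unblocked outcome. Fix a contract for each of
its teams, and let $U$ be the set of attributes that these contracts use. Let
$z(x)$ be the lowest payoff in type $x$, with $z(x)=1$ if $n'_x=0$. For every
contract $(g,a)$ in the outcome,
\begin{equation}\label{eq:below}
z(x)\le a(x)\quad\text{whenever }\omega_g(x)=1,
\end{equation}
since either the team has a member of type $x$ or $a(x)=1$. Moreover
\begin{equation}\label{eq:stable}
\av z>\beta-\eta .
\end{equation}
Otherwise $a=\min\{z+\eta,1\}$ has $\av a\le\beta$. By Lemma~\ref{lem:blind},
some $g$ beats all the attributes to which $a$ is not blind. Then $(g,a)$ is a
contract. All types in its team are present, and it pays them more than $z$, so
it blocks.

Let $Q\subset U$ have $q\le L$ elements. For each $g\in Q$ choose a contract
$(g,a_g)$ in the outcome, and put $f_Q=\sum_{g\in Q}w_ga_g$, with $w_g$ from
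Lemma~\ref{lem:tour}. By (\ref{eq:below}), $z\le f_Q$ wherever
$\omega_Q\ne0$.

Averaging a function $H$ over one variable $\omega_h$ subtracts from it
\[
(\omega_h-p)\big(H|_{\omega_h=1}-H|_{\omega_h=0}\big).
\]
Average $w_g$ successively over $\omega_g$ and over the attributes of $Q$ that
beat $g$. The result is the constant $\pi_g$. Since $a_g$ is blind to each of
these attributes, (\ref{eq:simple}) gives
$\av{w_ga_g}\le\pi_g\beta+LR^{-11}$. Summing over $g$,
\begin{equation}\label{eq:fQ}
\av{f_Q}\le\beta(1-\eps^q)+L^2R^{-11}.
\end{equation}

Now suppose that $n'_x\ge1$ for all $x$ and that $|U|\le L$. Take $Q=U$. Types
with $\omega_U=0$ are single and have $z=0$, so $z\le f_U$ everywhere. Then
\[
\av z\le\beta-\beta R^{-10}+L^2R^{-11}<\beta-\eta,
\]
contradicting (\ref{eq:stable}). So the outcome has more than $L$ teams, and by
(\ref{eq:budget}) more than $Lm/2$ individuals. As $L\ge(\log_2k)/100$, this
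proves the lower bound for large $k$. For bounded $k$ it is trivial once $c$ is
small enough. \rule{0.5em}{0.5em}

\subsection{The Lower Bound in Theorem \ref{thm:remove}}

Give each type $r\le R$ members, and let $n'\le n$ be stable. We keep the
notation $z,U,f_Q$, and (\ref{eq:below})--(\ref{eq:fQ}) still hold. Let the
outcome have $N$ teams, with contracts $(g_i,a_i)$. Put
\[
\kappa=\min\big\{1,\sqrt{(\ln R)/r}\big\}\ge R^{-1/2}.
\]
We show that the removed share $\delta=\av{r-n'}/r$ is at least
$\kappa\eps/100$.

\paragraph{Step 1: accounting.}
If $z(x)>0$, nobody of type $x$ is single. So $zn'\le\sum_ia_i\omega_{g_i}$.
Also, each type belongs to at most $r$ teams, so by (\ref{eq:below})
\begin{equation}\label{eq:cap}
\sum_i\omega_{g_i}(1-a_i)\le r(1-z)\quad\text{at every type.}
\end{equation}
Averaging (\ref{eq:cap}) and using (\ref{eq:budget}) and (\ref{eq:stable}) gives
$N\le1.01r$. Therefore
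\begin{equation}\label{eq:delta}
\delta\ge\av{z(r-n')}/r\ge\beta(1-pN/r)-3\eta .
\end{equation}
We will bound $N$ by applying (\ref{eq:cap}) to types that have unusually many
of the attributes in $U$.

\paragraph{Step 2: payoffs depend little on most attributes.}
For $g\in U$, let $d(g)$ count the attributes of $U$ that $g$ beats. Any
nonempty $B\subset U$ contains an attribute with $|B|\le2d(g)+1$. In particular
at most $2j+1$ attributes have $d(g)\le j$.

Given $g\in U$, let $Q\subset U$ consist of $q=\min\{d(g),L\}$ attributes that
$g$ beats. By (\ref{eq:sample}), (\ref{eq:stable}) and (\ref{eq:fQ}),
\[
\av{|z-f_Q|}=\av{f_Q-z}+2\av{(z-f_Q)^+}\le2\eps^q+R^{-10}.
\]
Let $H$ be a function of one attribute and of one sum of at most $2R$
attributes, not involving $g$. For $h\in Q$, the function $w_hH$ is simple and
does not involve $g$, and $a_h$ is blind to $g$. So
$|\av{f_Q(\omega_g-p)H}|\le LR^{-11}\|H\|$, and
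\begin{equation}\label{eq:z}
|\av{z(\omega_g-p)H}|\le\big(2\eps^{d(g)}+4R^{-10}\big)\|H\| .
\end{equation}
Taking $H=1$ and using (\ref{eq:budget})--(\ref{eq:stable}), every contract
$(g,a)$ in the outcome satisfies
\begin{equation}\label{eq:waste}
\av{|a-z|\,\omega_g}\le2\eps^{d(g)}+5R^{-10}.
\end{equation}

\paragraph{Step 3: exceptional attributes.}
Call $g\in U$ exceptional if $d(g)\le1$, or if it is beaten by some $h\in U$
with $d(h)\le1$. There are at most six exceptional attributes. Let $P$ be the
rest of $U$.

Suppose that more than half of the teams use exceptional attributes. Then some
$g$ is used by at least $N/12$ teams. Types with $\omega_g=0$ and $z>0$ have
$n'_x\le11N/12\le0.93r$. By (\ref{eq:budget})--(\ref{eq:stable}),
$\av{z(1-\omega_g)}\ge\eps\beta-2\eta$. So
$\delta\ge0.07(\eps\beta-2\eta)\ge\eps/100$, and we are done. From now on, at
least half of the teams use attributes in $P$.

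\paragraph{Step 4: reweighting the types.}
Define
\[
\Lambda=\prod_{g\in P}\big(1+\kappa(\omega_g-p)\big),\qquad
F=\min\{\Lambda,R^2\}.
\]
Both are positive functions of the sum of $\omega$ over $P$. Since $|P|\le2r$,
we have $\E\Lambda=1$ and $\E\Lambda^2\le\exp(2r\kappa^2\eps)\le R$. Hence
$\E(\Lambda-F)\le1/R$, and
\begin{equation}\label{eq:F}
\E F\le1,\qquad
\E[\omega_gF]\ge p\big(1+\kappa\eps\,\mathbf 1_{\{g\in P\}}\big)-1/R .
\end{equation}
We claim that, for every contract $(g,a)$ in the outcome,
\begin{align}
|\av{zF}-\av z\,\E F|&\le11\kappa\eps^2+O(R^{-7}),\label{eq:c1}\\
|\av{a\omega_gF}-\av{a\omega_g}\,\E[F\mid\omega_g=1]|
&\le16\kappa\eps^2+O(R^{-7}).\label{eq:c2}
\end{align}

Start from $F$ for (\ref{eq:c1}), and from $F|_{\omega_g=1}$ for (\ref{eq:c2}).
Average over the variables one at a time until a constant remains. If $B$ is
the set of remaining variables, averaging over $h\in B$ subtracts
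$(\omega_h-p)H$, where $H$ is a function of the sum over $B\setminus\{h\}$.
Truncation is 1-Lipschitz and each factor of $\Lambda$ is at most $1+\eps$, so
\[
\|H\|\le\min\{R^2,\ \kappa(1+\eps)^{|B|}\}.
\]

For (\ref{eq:c1}), always choose $h\in B$ with $|B|\le2d(h)+1$. There are at
most $2R$ steps, and $d(h)\ge2$ on $P$. By (\ref{eq:z}) the total change is at
most
\[
2\kappa\sum_{j\ge2}(2j+1)\eps^j(1+\eps)^{2j+1}+O(R^{-7})
\le11\kappa\eps^2+O(R^{-7}).
\]

For (\ref{eq:c2}), first average over the attributes that beat $g$. As $a$ is
blind to them and $\omega_gH$ is simple, each step costs at most $R^{-9}$ by
(\ref{eq:simple}). At most $d=d(g)$ variables remain, and none if $d\le1$, by
the definition of $P$. Treat them in the order used for (\ref{eq:c1}). In each
step replace $a\omega_g$ by $z\omega_g$. By (\ref{eq:waste}), for $d\ge2$ these
replacements cost in total at most
\[
2\kappa d\,\eps^d(1+\eps)^d+O(R^{-7})\le5\kappa\eps^2+O(R^{-7}).
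\]
The resulting terms $\av{z(\omega_h-p)\omega_gH}$ are covered by (\ref{eq:z}),
and they total at most $11\kappa\eps^2+O(R^{-7})$ as before. This proves the
claim.

\paragraph{Step 5: conclusion.}
Let $\Delta=17\kappa\eps^2$. Errors of order $1/R$ are negligible relative to
$\kappa\eps^2$. So (\ref{eq:simple}), (\ref{eq:budget}), (\ref{eq:stable}) and
(\ref{eq:F})--(\ref{eq:c2}) give
\begin{align*}
\av{(1-z)F}&\le1-\beta+\Delta,\\
\av{\omega_{g_i}(1-a_i)F}&\ge
(1-\beta)\,p\big(1+\kappa\eps\,\mathbf 1_{\{g_i\in P\}}\big)-\Delta .
\end{align*}
Multiply (\ref{eq:cap}) by $F$ and average. Since $g_i\in P$ for at least half
of the teams, and $N\le1.01r$,
\[
pN(1+\kappa\eps/2)\le r\Big(1+\frac{2.01\,\Delta}{1-\beta}\Big)
\le r(1+\kappa\eps/20).
\]
Hence $pN/r\le1-\kappa\eps/3$, and (\ref{eq:delta}) gives
$\delta\ge\kappa\eps/12-3\eta\ge\kappa\eps/100$. As $\ln R\ge(\ln k)/100$, this
proves the lower bound for large $k$.

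For the remaining $k$, take three types, any two of which can share a surplus
of one. Give each type $n_0$ members, where $n_0\in\{r,r+1\}$ is odd. Stable
payoffs would total at least $3n_0/2$, while no matching produces more than
$(3n_0-1)/2$. So
\begin{equation}\label{eq:triangle}
\rho(k,r)\ge\frac1{3(r+1)}\qquad\text{for all }k\ge2,\ r\ge1 .
\end{equation}
When $k$ is bounded and $r\le k^{1/100}$, this is bounded below by a positive
constant. \rule{0.5em}{0.5em}

\subsection{Proof of Corollary \ref{cor:threshold}}

\begin{proof}
If $r/\ln k\to\infty$, then $\ln(kr)/r\to0$ and Theorem~\ref{thm:remove}(i)
applies. Otherwise $r/\ln k$ is bounded along a subsequence. Along a further
subsequence, either $k$ and $r$ are bounded, or $k\to\infty$ and eventually
$r\le k^{1/100}$. In the first case $\rho$ stays away from zero by
(\ref{eq:triangle}), and in the second by Theorem~\ref{thm:remove}(ii).
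\end{proof}

\subsection{The Lower Bound in Proposition \ref{prop:tu}}

\begin{proof}
For bounded $k$, use the three-type market above. For large $k$, keep the $m$
types, with $r$ members each, and let each set $\{x:\omega_g(x)=1\}$ be a team
with surplus one. Averaging the no-blocking constraints over $g\in G$ gives
$\mathcal W^*\ge r/(p+1/R)$.

A matching has $N\le2r$ teams, because each team contains at least half of the
types. Define $\kappa$ and $F$ as above, with $P$ the set of all attributes used
by these teams. Since $\sum_i\omega_{g_i}\le r$ at every type,
(\ref{eq:simple}) and (\ref{eq:F}) give
\[
N\big(p(1+\kappa\eps)-2/R\big)\le r\av F\le r(1+1/R).
\]
Therefore $\mathcal W/\mathcal W^*\le(1+\kappa\eps)^{-1}+O(1/R)\le1-\kappa\eps/2$.
\end{proof}

\end{document}
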